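# The Energy Price of Acknowledgments in Battery-Operated Spectrum Access over Unknown Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit models of battery-operated spectrum access predict a data volume loss that is logarithmic in the energy. They assume that the transmitter knows the instantaneous channel quality and that every packet arrives intact. We remove these assumptions and determine how much energy is needed to deliver $k$ nats reliably over noncoherent fading channels when every feedback bit costs energy to receive. For a class of shadowed Rayleigh channels with unknown statistics and shadowing range $O(k^{1/5})$, the minimax loss from the Shannon limit is $k^{2/5}$ up to logarithmic factors. Training followed by plain acknowledgments attains this order, and no other feedback protocol improves it. For pure Rayleigh fading, every protocol loses at least order $k^{1/3}$, even if the statistics are known. When feedback is free, a polylogarithmic loss is attainable, but it requires $\exp(k^{1-o(1)})$ feedback bits. The lower bounds place no restriction on the code or on the content of the feedback.**

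***Index Terms*—Dynamic spectrum access, energy constraint, capacity per unit cost, limited feedback, noncoherent fading.**

## I. INTRODUCTION

A secondary user (SU) in a cognitive Internet of Things spends one battery on sensing, transmission and the reception of acknowledgments (ACKs). Its designer wants to know how much data that battery can deliver. The authors of [1] treat this question as a budgeted multi-armed bandit. Their benchmark is the energy multiplied by the best throughput-to-energy ratio, and they report a logarithmic loss from it.

Two features of their model lead to a basic coding question: there is no deadline, and listening to the receiver costs energy. Without a deadline or a peak limit, an efficient transmitter on a fading channel uses a few strong pulses. The information that these pulses carry is then highly random. Feedback could tell the transmitter how much is still missing, but it is paid for from the same battery. We ask whether a short, well-designed feedback message can keep the loss logarithmic, and prove that it cannot.

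### A. Related Works

Budgeted bandits with multiple plays, and with correlated costs and rewards, are studied in [2] and [3]. As in [1], the reward of each transmission is part of the model, so coding is not considered.

The information-theoretic counterpart of the throughput-to-energy ratio is the capacity per unit cost [4]. On noncoherent channels it is approached by flash signaling [5]. The closest work to ours is that of Yang, Durisi and Polyanskiy [6]. For Rayleigh fading without feedback, a per-codeword energy limit and a fixed error probability below $1/2$, they show that the loss is $\Theta(k^{2/3}\ln^{1/3}k)$.

Free feedback greatly reduces the loss on Gaussian and discrete channels [7], [8]. Recent work gives a tight second-order converse [9] and treats unknown channels and bandit channel selection [10], [11]. These works do not charge for feedback. Sparse-feedback codes [12] limit the number of feedback instants, but the feedback only says whether to stop. We know of no earlier polynomial lower bound for a memoryless channel that covers priced feedback of arbitrary content.

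An analogous issue arises in interactive source coding. There, balancing polling against overshoot gives a square-root overhead [13], and Kozachinskiy [14] asked whether that overhead is necessary.

### B. Motivation and Contributions

The amount of missing information is a single number, which takes only $O(\ln k)$ bits to describe. A lower bound must therefore show that the receiver cannot help the transmitter find this number in time, even by sending hashes, candidate lists or sketches of its observations. We obtain three results.

1. **The minimax exponent is $2/5$.** Over the class of Section II, the optimal worst-case loss lies between $ck^{2/5}(\ln k)^{-1/5}$ and $Ck^{2/5}\ln^2k$.
2. **Every instance has polynomial loss.** On each member of the class, including pure Rayleigh fading, any positive price for feedback forces a loss of at least $ck^{1/3}$.
3. **A small loss needs almost exponential feedback.** Even with free feedback, a loss of $k^\alpha$ with $\alpha<1/3$ requires $\exp(ck^{1-2\alpha})$ feedback bits.

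The matching lower bound in the first result uses a shadowing law that depends on $k$. For pure Rayleigh fading we prove the exponent $2/5$ when feedback consists of stop signals. For arbitrary feedback on that channel, we only place it in $[1/3,2/5]$.

Our model differs from [1] in that it has no instantaneous channel knowledge and no peak power limit. The results thus concern a different loss from the one analyzed there.

### C. Organization and Notations

Section II gives the model, Section III the algorithm and main theorem, and Section IV a comparison of feedback models. Section V concludes, and the appendices contain the remaining proofs.

*Notations:* Data is measured in nats. $\mathbb I[\cdot]$ is the indicator function and $\mathrm{Exp}(\mu)$ is the exponential law with mean $\mu$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the parameters $N,b,c_s,c_a$ below. All statements hold for $k$ above a threshold depending on the same parameters.

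## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

There are $N$ channels and unlimited time slots. Channel $n$ is idle with probability $\theta_n$. In an occupied slot the SU cannot transmit, and the receiver observes only the symbol "busy". In an idle slot the receiver observes

$$Y_t=\sqrt{\Gamma_t}\,H_tX_t+N_t.$$

Here $H_t$ and $N_t$ are standard complex Gaussian variables, and the shadowing gain $\Gamma_t$ has law $\nu_n$. All these variables are independent across slots and channels. Neither terminal observes $H_t$ or $\Gamma_t$. Let $\gamma_n$ be the mean of $\nu_n$, and let $\gamma=\max_n\gamma_n$.

Fix $b\ge2$. The class $\mathcal P_k$ consists of the instances in which every channel satisfies

$$\theta_n\ge 1/b,\qquad 1/b\le\Gamma\le bk^{1/5},\qquad \mathbb E\Gamma^2\le b,$$

and either $\gamma_n=\gamma$ or $\gamma_n\le\gamma-1/b$. An instance is *pure Rayleigh* if every $\nu_n$ is a point mass. Every fixed pure Rayleigh instance with positive gains and idle probabilities belongs to $\mathcal P_k$ for a suitable $b$.

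### B. Transmission Process

The message $W$ is uniform on $e^k$ values, and the terminals share a random variable $U$. Communication proceeds in rounds.

*1) Sensing and transmission:* A round is a finite, possibly empty, block of slots, each assigned to a channel. The block is determined by $U$ and the earlier feedback. Sleeping is free, sensing costs $c_s\ge0$, and transmitting costs $p_t=|X_t|^2$. The SU may use $W$, $U$, its sensing results and all earlier feedback. Sensing several channels at once is represented by several slots.

*2) Feedback reception:* After the block, the SU pays $c_a\ge0$ to receive one noiseless bit. This bit is any function of $U$ and all outputs so far. Longer feedback messages are formed with empty blocks.

Given $U$, a protocol is thus a binary tree with a block at each node. After the block at a leaf, the receiver outputs an estimate $\hat W$ and no bit is sent.

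### C. Problem Formulation

Let $\mathcal E$ be the expected total energy and $B$ the expected number of feedback bits. A protocol $\pi$ is *reliable* on an instance if both are finite and $\mathbb P(\hat W\ne W)\le1/k$. Its *data volume loss* is

$$R=\gamma\mathcal E-k.$$

We write $G=R+3$. Whenever $R=O(k)$, the quantities $k$ and $\mathcal E$ have the same order, so our exponents also apply to the energy.

### D. Performance Benchmark

*Lemma 1:* Every reliable protocol satisfies $k\le\gamma(\mathcal E-c_aB)+2$.

*Proof:* See Appendix B. ■

Hence $G\ge1$. Together with Lemma 2 below, this identifies $\gamma$ as the largest achievable number of nats per unit energy.

## III. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

### A. Algorithm Design

A *window* consists of $\lceil k\rceil$ slots on one channel. To *fire* in a window, the SU senses until the first idle slot and transmits there. The *reading* of the window is $|Y_t|^2$ in its first idle slot, or zero if it has none. Set

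$$m=\lceil k^{2/5}\rceil,\qquad w=k^{4/5}\ln^2k,\qquad \beta_n=k+(n+2)\ln k+2.$$

**Algorithm 1**

1. Fire $m$ unit-energy pilots on each channel. The receiver estimates each $\gamma_n$ by the mean reading minus one.
2. The receiver feeds back the index of the largest estimate and its value $\hat\gamma$, rounded to a multiple of $1/k$ and clipped to $[1/k,k]$. Only this channel is used afterward.
3. For rounds $j=1,\dots,2m$:
   - Assign a separate window to every message.
   - Fire in the window of $W$. Use energy $(k-w)/(m\hat\gamma)$ if $j\le m$, and $2w/(m\hat\gamma)$ otherwise.
   - The receiver adds each reading to the score of its message. If some score reaches $\beta_{2m}$, it signals "stop" and outputs that message.
4. If no score reaches the threshold, output an arbitrary message.

*Remark:* Orthogonal signaling with few pulses follows [6], and the balance between polling and overshoot is in the spirit of [12], [13]. Each pulse loses about $\ln k$ nats. With $m$ pulses, the score has uncertainty $k/\sqrt m$, and searching this range in $m$ steps leaves an overshoot of $k/m^{3/2}$. Balancing the two losses gives $m\approx k^{2/5}$.

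### B. Performance Analysis on Data Volume Loss

*Lemma 2:* On every instance of $\mathcal P_k$, Algorithm 1 is reliable, has $B=O(k^{2/5})$, and has $R=O(k^{2/5}\ln^2k)$.

*Proof:* See Appendix C. ■

For the converse, call $x_t=\Gamma_tp_t$ the *strength* of slot $t$. Define a law $\nu^*$ on $[1,k^{1/5}]$ by

$$\mathbb P(\Gamma\ge u)=\frac1{u^2\ln k},\qquad 1<u\le k^{1/5}. \tag{1}$$

Its second moment is $7/5$, so it is allowed in $\mathcal P_k$. The next two lemmas show that a small loss both requires a strong pulse and limits how strong a pulse can be.

*Lemma 3:* Consider a reliable protocol on an instance of $\mathcal P_k$ with $G\le k^{2/5}$. With probability at least $1/2$, some slot has strength at least $ck/G$. If all channels have law $\nu^*$, the same holds with $ck/\sqrt{G\ln k}$.

*Proof:* See Appendix D. ■

*Lemma 4:* Consider a reliable protocol on an instance of $\mathcal P_k$ with $G\le k^{2/5}$. Let $100\le\Lambda\le k$. If some slot has strength at least $\Lambda$ with probability at least $1/2$, then

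$$\Lambda\le CG\bigl(G+\ln k+\ln(B+2)\bigr).$$

*Proof:* See Appendix E. ■

Lemma 4 is the main step. Until the receiver has nearly located a pulse, its feedback cannot reveal that pulse's amplitude. Once it has located the pulse by a wide margin, energy has been wasted. The transmitter must land between these two states without knowing the amplitude, and it can afford only $O(G)$ attempts.

***Theorem 1:***

*(i) For all $c_s,c_a\ge0$, every reliable protocol on every instance of $\mathcal P_k$ satisfies*

$$R+3\ge c\min\left\{k^{1/3},\ \sqrt{\frac{k}{\ln(B+2)}}\right\}. \tag{2}$$

*In particular, $R\ge ck^{1/3}$ if $c_a>0$.*

*(ii) If $c_a>0$, then*

$$c\,\frac{k^{2/5}}{(\ln k)^{1/5}}\ \le\ \inf_\pi\,\sup_{\mathcal P_k}R\ \le\ Ck^{2/5}\ln^2k, \tag{3}$$

*where the infimum is over protocols reliable on all of $\mathcal P_k$. The same holds for $c_a=0$ among protocols with $B\le\exp(k^{1/3})$.*

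*Both lower bounds hold even if the terminals know the channel statistics.*

*Proof:* The upper bound is Lemma 2. For the lower bounds we may assume $G\le k^{2/5}$. Lemmas 3 and 4 give

$$k\le CG^2\bigl(G+\ln k+\ln(B+2)\bigr),$$

which implies (2). If $c_a>0$, Lemma 1 gives $B\le G/(\gamma c_a)$, so $\ln(B+2)=O(\ln k)$. This proves (i).

Under either hypothesis of (ii), it follows that $G\ge ck^{1/3}$ and $\ln k+\ln(B+2)=O(G)$. Give all channels the law $\nu^*$. Lemmas 3 and 4 then yield $k/\sqrt{G\ln k}\le CG^2$, which is the lower bound in (3). ■

### C. Complexity Analysis

*1) Transmitter:* Algorithm 1 uses $O(k^{2/5})$ pulses and feedback bits, and $O(k^{2/5})$ sensing operations in expectation.

*2) Receiver and delay:* The receiver keeps $e^k$ scores, and the number of slots is $e^{k+O(\ln k)}$. Like the orthogonal codes of [6], the algorithm establishes an energy limit and is not a low-delay design. The lower bounds continue to hold under any additional limit on delay, peak power or complexity.

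## IV. COMPARISON OF FEEDBACK MODELS

Call a protocol *stop-only* if, after a training phase that does not involve $W$, every feedback bit either ends the transmission or lets it continue. Algorithm 1 is stop-only.

*Proposition 1:* On a pure Rayleigh instance, every reliable stop-only protocol has $R\ge ck^{2/5}$, even if $c_a=0$.

*Proposition 2:* Suppose that $c_a=0$, the statistics are known, and a best channel has $\Gamma\in[\bar\Gamma/r,\bar\Gamma]$ with $1\le r\le b^2k^{1/5}$. Then some reliable protocol has $R=O(r\ln^3k)$ and $B\le e^{k+O(\ln k)}$.

Both are proved in Appendix F. On the law $\nu^*$, Proposition 2 gives a loss of $O(k^{1/5}\ln^3k)$. The larger exponent in (3) is therefore caused by the limit on feedback.

**TABLE I. Loss on pure Rayleigh channels**

| Feedback | Data volume loss | Source |
|---|---|---|
| None (fixed error probability) | $\Theta(k^{2/3}\ln^{1/3}k)$ | [6] |
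| Stop-only | $k^{2/5+o(1)}$ | Lemma 2, Proposition 1 |
| Arbitrary and priced | between $ck^{1/3}$ and $k^{2/5+o(1)}$ | Theorem 1 |
| Free and unlimited (known statistics) | $O(\ln^3k)$ | Proposition 2 |

By (2) and Proposition 2, $\exp(k^{1+o(1)})$ free feedback bits are necessary and sufficient for a polylogarithmic loss on a known Rayleigh channel.

## V. CONCLUSION

When ACK reception is charged to the battery, reliable access over noncoherent fading channels has a polynomial data volume loss. Its minimax exponent over $\mathcal P_k$ is $2/5$, whether or not the statistics are known, and plain ACKs after training attain it. Whether arbitrary priced feedback can beat $2/5$ on the pure Rayleigh channel remains open.

## APPENDIX A: PRELIMINARY CONCLUSIONS

For the lower bounds, include in $U$ the occupancy of every slot of the protocol tree, and delete the occupied slots. Also include the output phases, which are uniform and independent of the message, gains and output magnitudes. We condition on $U$ throughout and average over it at the end.

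Each slot $t$ of the tree now has an energy $p_t=p_t(W)$ and an output

$$V_t=|Y_t|^2=(1+x_t)\xi_t,$$

where the $\xi_t$ are independent $\mathrm{Exp}(1)$ variables. Sums over $t$ run along the realized path.

Let $Q$ be the law under which all outputs are independent $\mathrm{Exp}(1)$. Put $\rho_t=x_t/(1+x_t)$. Given the message and gains, the likelihood ratio $\ell$ of the complete observation against $Q$ satisfies

$$\ln\ell=\sum_t\bigl(\rho_tV_t-\ln(1+x_t)\bigr)=\sum_t\bigl(x_t\xi_t-\ln(1+x_t)\bigr). \tag{4}$$

We use a mixture decomposition of the exponential law, familiar from [15]. Declare slot $t$ a *hit* with probability $\rho_t$, independently given the message and gains. Without a hit, draw $V_t$ from $\mathrm{Exp}(1)$. With a hit, draw it from the density $e^{-a}\lambda_{x_t}(a)$, where

$$\lambda_x(a)=\frac{e^{ax/(1+x)}-1}{x},\qquad a>0.$$

The mixture is $\mathrm{Exp}(1+x_t)$. Direct calculation gives

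$$\int_0^\infty e^{-a}\lambda_x(a)\,da=1,\qquad e^{-a}\lambda_x(a)\le\frac1x,\qquad \frac{d}{da}\ln\lambda_x(a)\ge\frac{x}{1+x}. \tag{5}$$

Let $\omega$ consist of the message and of the gains and hit indicators of the whole tree. These can be drawn before the protocol starts. Write $\mu$ for their law. The likelihood ratio of the outputs through node $v$ against $Q$ is

$$Z_v=\int\prod_{\text{hits }t\text{ through }v}\lambda_{x_t}(V_t)\,\mu(d\omega).$$

Write $Z_s$ for its value after round $s$ and $Z_\infty$ for its final value. Under the true law, $1/Z_s$ is a nonnegative supermartingale starting at one.

## APPENDIX B: PROOF OF LEMMA 1

Whether a slot is reached is independent of its own gain and noise. Hence (4) gives

$$\mathbb E\ln\ell\le\gamma(\mathcal E-c_aB)-\mathbb E\sum_t\ln(1+x_t).$$

The quantity $\mathbb E\ln(\ell/Z_\infty)$ is the mutual information, given $U$, between the observation and the pair formed by the message and gains. By Fano's inequality it is at least $k-2$. Therefore

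$$\mathbb E\sum_t\ln(1+x_t)+\mathbb E\ln Z_\infty+\gamma c_aB\le R+2. \tag{6}$$

Since $\mathbb E[1/Z_\infty]\le1$, Jensen's inequality gives $\mathbb E\ln Z_\infty\ge0$. The lemma follows. ■

We also record a consequence of (6). Put

$$J=100G,\qquad K=100e^{100G},\qquad D=100(B+1).$$

Let $\mathcal G$ be the event on which all of the following hold.

- (a) $\sum_t\ln(1+x_t)\le J$, and there are at most $J$ hits.
- (b) $\max_sZ_s\le K$ and $Z_\infty\ge1/100$.
- (c) There are at most $D$ rounds.
- (d) $\hat W=W$ and $\ln\ell\ge k-5$.

Since $\rho_t\le\ln(1+x_t)$, Markov's inequality bounds the failure probabilities of (a) and (c) by $0.02$ and $0.01$.

For (b), the negative part of $\ln Z_\infty$ has mean at most one, so its positive part has mean at most $G$. Thus $\mathbb P(Z_\infty>K/100)\le0.01$. By the supermartingale property, the probability of falling to $K/100$ after exceeding $K$ is at most $0.01$. Likewise $\mathbb P(Z_\infty<1/100)\le0.01$.

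For (d), the decoding regions are disjoint, so

$$\mathbb P(\hat W=W,\ \ell<e^{k-5})\le e^{-k}\sum_{j}e^{k-5}Q(\hat W=j)\le e^{-5}.$$

Adding these bounds and the error probability gives

$$\mathbb P(\mathcal G)\ge0.93. \tag{7}$$

## APPENDIX C: PROOF OF LEMMA 2

The total energy is always $O(k^2)$. The probability that a window used by the SU has no idle slot is exponentially small. We may therefore analyze its readings as if every such window had an idle slot.

We use Bernstein's inequality [16, Theorem 2.10]. If independent variables satisfy $\sum_i\mathbb E|X_i|^j\le\frac12j!\,va^{j-2}$ for all $j\ge2$, their sum differs from its mean by more than $\sqrt{2vu}+au$ with probability at most $2e^{-u}$.

A pulse of energy $p$ has reading $V=(1+p\Gamma)\xi$, and

$$\mathbb EV^j\le j!\,\mathbb E(1+p\Gamma)^2\,(1+pbk^{1/5})^{j-2}.$$

So the sum of $m$ such readings is within $O((1+p)k^{1/5}\ln k)$ of its mean, except with probability $2k^{-5}$.

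Consequently, except with probability $O(k^{-5})$, training selects a best channel and gives $|\hat\gamma-\gamma|=O(k^{-1/5}\ln k)$. Condition on such an outcome. Let $T_j$ be the score of $W$ after $j$ rounds if stopping is ignored. Except with probability $O(k^{-5})$,

$$T_m=k-w+O(k^{4/5}\ln k),\qquad T_{2m}=k+w+O(k^{4/5}\ln k),$$

and then $T_m<\beta_{2m}<T_{2m}$.

After $n$ rounds, a wrong score is dominated by a sum of $n$ independent $\mathrm{Exp}(1)$ variables. If $\beta_n\le2k$, the Chernoff bound with parameter $1-1/k$ and a union bound give

$$\mathbb P(\text{some wrong score reaches }\beta_n)\le e^k k^ne^{-(1-1/k)\beta_n}\le k^{-2}. \tag{8}$$

This proves reliability.

Let $\tau$ be the first round with $T_\tau\ge\beta_{2m}$, capped at $2m$. The protocol stops by round $\tau$. By optional stopping, $\gamma$ times the expected transmit energy of the data rounds is at most

$$\mathbb ET_\tau\le\beta_{2m}+\mathbb E(T_\tau-\beta_{2m})_+. \tag{9}$$

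Crossings in the first $m$ rounds contribute $o(1)$ to the last term, by Cauchy–Schwarz and $\mathbb ET_m^2=O(k^2)$. For the remaining rounds we use Lorden's inequality [17]: a walk with i.i.d. nonnegative increments $V$ overshoots any nonnegative level by at most $\mathbb EV^2/\mathbb EV$ on average. Here that ratio is $O(w/m)$.

Training, sensing and feedback cost $O(m)$ in expectation. Hence $R=O(m\ln k+w/m)=O(k^{2/5}\ln^2k)$, and $B\le2m+O(\ln k)$. ■

## APPENDIX D: PROOF OF LEMMA 3

On $\mathcal G$, equation (4) gives $\sum_tx_t\xi_t\ge k/2$. Restrict this sum to slots at which the running transmit energy, including that slot, is at most $k/(200b)$. The restricted sum has mean at most $k/200$, because $\gamma\le b$. By Markov's inequality and (7), with probability at least $0.92$,

$$\sum_tp_t\ge\frac{k}{200b},\qquad \sum_t\ln(1+p_t/b)\le100G.$$

Set $u=k/(80000bG)$, which exceeds $b$. Since $p\le(b+p)\ln(1+p/b)$, the pulses with $p_t<u$ carry energy at most $200Gu=k/(400b)$. On the same event, therefore,

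$$\sum_{t:\,p_t\ge u}p_t\ge\frac{k}{400b},\qquad \sum_{t:\,p_t\ge u}p_t^2\ge\frac{ck^2}{G}. \tag{10}$$

Some slot then has strength at least $u/b$, which proves the first claim.

For $\nu^*$, set $\Lambda=c_1k/\sqrt{G\ln k}$ and $q_t=\mathbb P(x_t\ge\Lambda\mid p_t)$. We have $\Lambda/u\le k^{1/5}$ because $G\le k^{2/5}$. By (1), $q_t=p_t^2/(\Lambda^2\ln k)$ whenever $u\le p_t<\Lambda$.

If no strength reaches $\Lambda$, then every $p_t<\Lambda$. In that case (10) gives $\sum_tq_t\ge3$, provided $c_1$ is small. The running product of $\mathbb I[x_t<\Lambda]e^{q_t}$ is a supermartingale, since $(1-q)e^q\le1$. Thus the probability that no strength reaches $\Lambda$ is at most $0.08+e^{-3}<1/2$. ■

## APPENDIX E: PROOF OF LEMMA 4

Call the first slot on the path with $x_t\ge\Lambda$ the *marked* slot. Set

$$\eta=\frac1{2J},\qquad \delta=\frac{\eta}{10^4k^3D^2}.$$

Choose a set $I$ that contains each slot of the tree independently with probability $\eta$. It is independent of the protocol and is used only in the analysis.

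For a slot $i\in I$ on the path through node $v$, let $A_{i,v}$ be the event that $i$ is marked and is the unique hit in $I$ through $v$. Define

$$Z_{i,v}=\int_{A_{i,v}}\prod_{\text{hits }t\text{ through }v}\lambda_{x_t}(V_t)\,\mu(d\omega).$$

We again index by rounds when convenient. This quantity has four properties.

- **P1.** $Z_{i,v}/Z_v$ is the posterior probability of $A_{i,v}$.
- **P2.** For fixed $v$, it depends only on $V_i$ and on the outputs outside $I$.
- **P3.** Increasing $V_i$ by $d$ multiplies it by at least $e^{d/2}$.
- **P4.** If the next block's outputs are drawn from $Q$, its conditional mean does not increase.

P1 is Bayes' rule, and P2 follows from the definition of $A_{i,v}$. P3 follows from (5) and $x_i\ge\Lambda$. P4 holds because every new factor integrates to one and the event $A_{i,v}$ shrinks along a path.

Say that a *landing* occurs at $(i,v)$ if all of the following hold:

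- node $v$ is reached within $D$ rounds, with at most $J$ hits through $v$;
- $A_{i,v}$ holds;
- $v$ is the first node on the path with $Z_{i,v}\ge\delta$;
- $Z_{i,v}\le K$.

At most one landing can occur. Let $\mathcal L$ be the event that one does.

**Step 1: A landing has probability at least $0.2\eta$.**

The probability that the marked slot exists but is not a hit is at most $1/(1+\Lambda)\le0.01$. By (7) and the hypothesis, with probability at least $0.42$ the event $\mathcal G$ holds and the marked slot $i$ is a hit. Given such a run, $I$ contains $i$ and no other hit on the path with probability at least $\eta(1-\eta)^J\ge\eta/2$.

On this event $Z_{i,s}\le Z_s\le K$ for all $s$. A landing therefore occurs unless $Z_{i,\infty}<\delta$.

To bound that exception, let the receiver list the slots on the path with $p_t(\hat W)\ge1/k$, discarding the list if it has more than $k^3$ entries. On $\mathcal G$ it has at most $2bkJ\le k^3$ entries, by (a) and (d). It contains $i$, because $p_i\ge\Lambda/(bk^{1/5})$.

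In the exceptional case, P1 and (b) show that $A_{i,\infty}$ has posterior probability below $100\delta$. Summing posteriors over the list bounds the probability of this case by $100\delta k^3\le0.01\eta$. Hence

$$\mathbb P(\mathcal L)\ge0.21\eta-0.01\eta=0.2\eta. \tag{11}$$

**Step 2: A landing is unlikely if the amplitude cannot affect the feedback.**

Define a modified experiment $\mathbb P'$. If the marked slot $i$ is a hit in $I$, give the receiver a fresh $\mathrm{Exp}(1)$ output in that slot. Separately draw $a$ from the density $e^{-a}\lambda_{x_i}(a)$. Use $a$ in place of $V_i$ when evaluating $Z_{i,v}$ and $\mathcal L$. Everything else is unchanged, so $a$ has no effect on the path.

The run before the marked slot is independent of $I$. Thus the marked slot belongs to $I$ with probability at most $\eta$. Let $s_1<s_2<\cdots$ be the rounds containing a hit, starting with the round of $i$.

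If a landing occurs, let $s_l$ be the last of these rounds at or before it. Then $l\le J$, and one of two events occurs:

1. $Z_{i,s_l}\in[\delta/\Lambda,K]$.
2. $Z_{i,s_l}<\delta/\Lambda$, and the process reaches $\delta$ before the next round containing a hit.

For the first event, condition on everything except $a$. By P3, $a$ must lie in an interval of length at most $2\ln(K\Lambda/\delta)$. By (5), its density is at most $1/\Lambda$.

For the second event, a block without hits has output law $Q$. By P4, the process $Z_{i,s}\,\mathbb I[\text{no hit in rounds }s_l+1,\dots,s]$ is a nonnegative supermartingale. The maximal inequality bounds the conditional probability of the event by $1/\Lambda$.

A union bound over $l$ gives

$$\mathbb P'(\mathcal L)\le\frac{\eta J}{\Lambda}\left(2\ln\frac{K\Lambda}{\delta}+1\right). \tag{12}$$

**Step 3: Limited feedback makes the two experiments comparable.**

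We prove that

$$\mathbb P(\mathcal L)\le2\,\mathbb P'(\mathcal L)+\delta D^2. \tag{13}$$

The concentration argument is in the spirit of strong soft covering [18].

Fix $I$ and a node $v$ in round $s\le D$. Landings at $v$ whose slot $i$ lies in the block of $v$ have equal probabilities in the two experiments, since that output has not yet affected any feedback.

Now consider slots $i\in I$ in earlier blocks. Let $y$ denote the outputs of these blocks, and let $\mathcal O_v$ be the set of $y$ that lead to $v$.

Let $q_i(\omega,y)$ be the conditional probability that, after the block of $v$, the event $A_{i,v}$ holds, there are at most $J$ hits, and $\delta\le Z_{i,v}\le K$. Let $\chi_i(y)$ indicate that $Z_{i,u}<\delta$ at all proper ancestors $u$ of $v$, from the node containing $i$ onward. With $v^-$ the parent of $v$, define

$$F_i(y)=\chi_i(y)\int_{A_{i,v^-}}q_i(\omega,y)\prod_{\text{hits }t\text{ through }v^-}\lambda_{x_t}(V_t)\,\mu(d\omega).$$

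Since $v$ is fixed, this formula makes sense for every $y$, whether or not $y\in\mathcal O_v$. It gives

$$0\le F_i\le\chi_iZ_{i,v^-}\le\delta.$$

By P2, $F_i$ depends only on $V_i$ and on the outputs outside $I$. Let $\bar F_i$ be its average over $V_i\sim\mathrm{Exp}(1)$. The probabilities of a landing at $(i,v)$ under $\mathbb P$ and $\mathbb P'$ are, respectively,

$$\int_{\mathcal O_v}F_i\,dQ\qquad\text{and}\qquad\int_{\mathcal O_v}\bar F_i\,dQ.$$

The second formula holds because, under $\mathbb P'$, membership in $\mathcal O_v$ is decided by a pure noise output in slot $i$, while $a$ is integrated separately.

Under $Q$, the $F_i$ are independent given the outputs outside $I$. Put $S_v=\sum_i(F_i-2\bar F_i)$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E_Qe^{S_v/\delta}\le1$. Jensen's inequality under $Q(\cdot\mid\mathcal O_v)$ yields

$$\int_{\mathcal O_v}S_v\,dQ\le\delta\,Q(\mathcal O_v)\ln\frac1{Q(\mathcal O_v)}.$$

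Round $s$ has at most $2^{s-1}$ nodes, and the events of reaching them are disjoint. Their right-hand sides sum to at most $\delta\ln(2^{s-1}+1)\le\delta s$. Summing over $s\le D$ and averaging over $I$ and $U$ proves (13).

**Step 4: Conclusion.**

Since $\delta D^2\le10^{-4}\eta$, equations (11)–(13) give

$$\Lambda\le11J\left(2\ln\frac{K\Lambda}{\delta}+1\right).$$

Finally, $J=100G$ and $\ln(K\Lambda/\delta)=O(G+\ln k+\ln(B+2))$. ■

## APPENDIX F: PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1:* Assume $G\le k^{2/5}$, and include the training outcomes in $U$. Given $(U,W)$, the strengths $x_1,x_2,\dots$ along the "continue" branch are deterministic. Put $T_n=\sum_{t\le n}x_t\xi_t$. Call $n$ *admissible* if $\sum_{t\le n}\ln(1+x_t)\le J$.

The gains are deterministic, so $\ell\le e^kZ_\infty$. By (4), on $\mathcal G$ some admissible $n$ has

$$T_n\in[k-5,\ k+\ln K+J].$$

This interval has length $h=O(G)$. We bound the probability of such a visit, given $(U,W)$.

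Let $n_1$ be the first index with $\sum_{t\le n_1}x_t\ge k/200$. By Markov's inequality, a visit before $n_1$ has probability at most $0.01$. It remains to consider a finite, admissible $n_1$. With sums over $t\le n_1$, Cauchy–Schwarz gives

$$\Bigl(\sum x_t\Bigr)^2\le\sum\frac{x_t}{1+x_t}\sum x_t(1+x_t)\le J\sum x_t(1+x_t).$$

Hence $\sigma^2=\mathrm{Var}(T_{n_1})=\sum x_t^2\ge ck^2/G$. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ [19, Lemma 5.5]. This applies to $T_{n_1}$, which is a sum of independent exponential variables.

Condition on the $\xi_t$ with $t>n_1$. The values of $T_{n_1}$ that produce a visit form a set of measure at most $h+\sum\min(h,x_t\xi_t)$, where the sum is over admissible $t>n_1$. Since $\min(h,x)\le(1+h)\ln(1+x)$, this measure has mean at most $h+(1+h)J=O(G^2)$.

By (7), $0.93\le0.01+CG^{5/2}/k$, which proves the claim. ■

*Proof of Proposition 2:* On the best channel, use the windows and scores of Algorithm 1 for at most $n=\lceil3r\ln^2k\rceil$ rounds, with threshold $\beta_n\le2k$. After each round, the receiver reports for every message its remaining distance to the threshold, rounded up. This takes $e^{k+O(\ln k)}$ bits in total.

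When the distance of $W$ is $d>0$, the SU fires energy $\lceil d\rceil/(\bar\Gamma\ln k)$. The reading is $z\xi$, where

$$1+\frac{d}{r\ln k}\le z\le2+\frac d{\ln k}.$$

Until the threshold is crossed, each round multiplies $d+r\ln k$ by at most $e^{-\xi/(r\ln k)}$. This quantity starts below $3k$ and stays above one. Failure to cross therefore implies that the $n$ variables $\xi$ sum to at most $r\ln k\ln(3k)\le n/2$. This has probability $e^{-cn}$, so (8) gives reliability.

Given $z$ and $d$, the expected overshoot in a round is $ze^{-d/z}$, which is $z$ times the crossing probability. Rounds with $z\le\ln k$ thus contribute at most $\ln k$ in total. If $z>\ln k$, then $d/z\ge\ln k-2$, so the round contributes $O(1)$.

As in (9), we conclude that $R=O(n\ln k)=O(r\ln^3k)$. ■
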